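# Statistical and computational breakdown points of consensus community detection in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consensus community detection in the multi-layer stochastic blockmodel when an adversary replaces a fraction ε of the layers by arbitrary graphs. There are $n$ nodes and $M$ layers, and the expected degree $d$ within a layer may tend to zero. For every $0<\varepsilon<1/2$, consistent estimation is possible exactly when $Md\to\infty$ and $nd\to\infty$. Under these minimal conditions we give a polynomial-time estimator that is consistent for all $\varepsilon<\min(1/2,\varepsilon^*)$, where $\varepsilon^*$ is an explicit function of the admissible connectivity matrices. For equally likely homophilic communities with within- and between-community probabilities in the ratio $a:b$, it equals $(a-b)/(2a)$. When $Md^2$ is polylogarithmically small, a low-degree lower bound matches $\varepsilon^*$ exactly. A gap below $1/2$ also follows from the hardness of sparse learning parity with noise. When $Md^2$ is polylogarithmically large, a second polynomial-time estimator tolerates every $\varepsilon<1/2$. A refinement step gives mis-clustering rate $1/(Md)+1/(nd)$ up to logarithms, which is optimal up to logarithms for sparse layers when $M\gtrsim n$.

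## 1 Introduction

A multi-layer network records several types of relation on one set of nodes. Consensus community detection seeks a single partition of the nodes that explains the layers. Combining layers matters most when each layer is too sparse to reveal the partition alone.

Paul and Chen [1] studied early, intermediate and late fusion methods for this task under the multi-layer stochastic blockmodel (MLSBM). Their final section raises a harder problem. Some layers may carry no community structure, or a different one, and the goal is to find the structure shared by the majority. They examined Erdős–Rényi nuisance layers, mainly at the population level, and observed that dense nuisance layers spoil their error bound for the mean adjacency matrix. How many arbitrary layers can be tolerated, and at what computational cost, was left open.

The uncorrupted problem is now much better understood. Let $n$ be the number of nodes, $M$ the number of layers and $d$ the order of the expected degree in one layer. For homophilic layers the relevant quantity is the total degree $Md$ [1, 2]. For general layers, Lei and Lin [3] obtained polynomial-time consistency when $Md^2$ exceeds a logarithm. Lei, Zhang and Zhu [4] gave low-degree evidence that this is nearly necessary for a balanced mixture of homophilic and heterophilic layers. Least squares and linked matrix factorization are analyzed further in [5, 6, 7], and mixtures of several blockmodels in [8]. In these works every layer follows a prescribed random model.

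There is also a substantial theory for a single graph with corrupted edges [9, 10, 11]. It does not give consistency here, because an adversary who controls a fixed fraction of the edges of the aggregated graph can hide a fixed fraction of the nodes. Clustering the layers separately and then voting does not help either, since almost all nodes of a layer are isolated when $d\to0$. Our contamination model is closer to the untrusted batches of Qiao and Valiant [12], with one layer as a batch.

In this article we study the *breakdown point*, the supremum of the fractions of adversarial layers under which consistency is possible. For $d\le1$ and $nd\to\infty$, the results are as follows.

| Density | Unrestricted computation | Polynomial time |
|---|---|---|
| $Md$ bounded | no consistency | no consistency |
| $Md\to\infty$ and $Md^2\ll(\log n)^{-2}$ | $1/2$ | $\min(1/2,\varepsilon^*)$ |
| $Md^2\gg\log^3(nM)$ | $1/2$ | $1/2$ |

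The impossibility of exceeding $\varepsilon^*$ in polynomial time is conditional on a low-degree hypothesis. Every other statement in the table is unconditional. The constant $\varepsilon^*$ is defined in Section 3 for any number of communities and any compact class of positive, full-rank connectivity matrices.

For example, take equally likely communities, with edges twice as likely within communities as between them. In the middle regime, exhaustive search tolerates any minority of corrupted layers, while the polynomial-time threshold is $1/4$. The uncorrupted version of this problem is solved by averaging the layers, so the gap is caused entirely by contamination.

Our main estimator is an intermediate fusion method. It partitions nodes and layers together, until no irregularity remains that can be seen in a matrix obtained by summing over one cell. We then show that such a partition can fail to separate the communities only if the adversary has spent at least $\varepsilon^*$.

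The partitioning step combines Szemerédi's energy increment, Scott's idea of a modified energy for sparse matrices [13], and the cut-norm algorithm of Alon and Naor [14]. The second estimator uses the Kronecker square familiar from refuting random constraints [15], together with weak regularity [16] for subgraphs of expanders, as in [17]. We also use least-median selection [18] and a whitened filter from list-decodable estimation [19]. The hard instances are planted constraint problems with pairwise uniform marginals, in the spirit of [20, 4]. Contamination is known to create computational gaps in *sample size* for other problems [21, 22].

Section 2 gives the algorithms, and Section 3 defines the model and $\varepsilon^*$. Section 4 states the consistency results and Section 5 the computational lower bounds. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Methods and algorithms

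We observe adjacency matrices $A_1,\dots,A_M$ of simple graphs on $[n]$. The algorithms are given the number of communities $k$ and a scale $\rho\in(0,1]$ bounding the uncorrupted edge probabilities. Put
$$d=n\rho,\qquad T_m=A_m/\rho,\qquad \omega=\Big(\frac1{Md}+\frac1{nd}\Big)^{1/2},\qquad \Lambda=\log(nM).$$
Polynomial time refers to $n$ and $M$, with $k$ fixed and eigendecomposition treated as a primitive.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $J$ for an all-ones matrix. For an $N\times N$ matrix $H$, let
$$|H|_1=N^{-2}\sum_{i,j}|H(i,j)|,\qquad |H|_2=N^{-1}\|H\|_F,\qquad |H|_\square=N^{-2}\max_{u,v\in[-1,1]^N}|u^THv|.$$
For a partition $\mathcal P$, let $\Pi_{\mathcal P}$ be the orthogonal projection onto vectors constant on its cells. Then $H_{\mathcal P}=\Pi_{\mathcal P}H\Pi_{\mathcal P}$ is the matrix of block averages. We identify a labeling $g:[n]\to[k]$ with its partition.

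For $X,Y\subseteq[n]$ and $L\subseteq[M]$, put
$$T(X,Y,L)=\frac1{n^2M}\sum_{i\in X,\,j\in Y,\,m\in L}T_m(i,j),\qquad \operatorname{vol}(X,Y,L)=\frac{|X||Y||L|}{n^2M},$$
and use the same notation for other arrays. Every algorithm first replaces each layer with $|T_m|_1>2$ by the empty graph.

We use the following result of Alon and Naor [14]. There is a deterministic polynomial-time algorithm that, given a real matrix, finds a submatrix whose sum has absolute value at least $c_0$ times the largest possible. Here $c_0>0$ is an absolute constant.

### 2.1 Regular partitions of nodes and layers

Let $\mathcal P$ partition the nodes and $\mathcal L$ partition the layers. A *box* is a triple $(X,Y,L)\in\mathcal P\times\mathcal P\times\mathcal L$. Its *density* is $t=T(X,Y,L)/\operatorname{vol}(X,Y,L)$. The box is *$\eta$-regular* if
$$|T(X',Y',L')-t\operatorname{vol}(X',Y',L')|\le\eta\operatorname{vol}(X,Y,L)\tag{2.1}$$
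for all $X'\subseteq X$, $Y'\subseteq Y$, $L'\subseteq L$ **with $Y'=Y$ or $L'=L$**. This restriction reduces the search for a violation to two matrix problems.

Start from the trivial partitions and repeat these steps.

1. For each box with $t\le4/\eta$, run the Alon–Naor algorithm on the $X\times Y$ matrix $\sum_{m\in L}(T_m(i,j)-t)$ and on the $X\times L$ matrix $\sum_{j\in Y}(T_m(i,j)-t)$.
2. Mark the box if a triple $(X',Y',L')$ so found makes the left side of (2.1) exceed $c_0\eta\operatorname{vol}(X,Y,L)$.
3. Stop if the marked boxes have total volume at most $\eta/2$. Otherwise refine $\mathcal P$ and $\mathcal L$ by one such triple from each marked box.

**Proposition 1.** *For every input and $0<\eta<1$, this procedure runs in polynomial time. Both partitions have at most $q(\eta)$ cells, for a computable function $q$. The boxes that are not $\eta$-regular have total volume at most $\eta$.*

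We let $\eta\to0$ so slowly that $q(\eta)^3\omega\to0$ and $k^{q(\eta)}\le n$, and output $\mathcal P$.

### 2.2 A Kronecker relaxation for denser layers

The linked matrix factorization objective $\sum_m\|P^TA_mP\|_F^2$ of [1] is the quadratic form of $\sum_mA_m\otimes A_m$ at $\operatorname{vec}(PP^T)$. Our second method works with this Kronecker sum. It needs a version of the Frieze–Kannan lemma.

**Proposition 2.** *Given a square matrix $H$ and an integer $h\ge1$, one can compute in polynomial time a partition $\mathcal Q$ with at most $4^h$ cells such that*
$$|H-H_{\mathcal Q}|_\square\le Ch^{-1/2}\max_{|\mathcal R|\le4^h}|H_{\mathcal R}|_2 .$$

If $d>1$, we begin by retaining each edge independently with probability $1/d$ and resetting $\rho=1/n$. Thus we may assume $d\le1$. Define $n^2\times n^2$ matrices
$$K_m\big((i,i'),(j,j')\big)=T_m(i,j)\,T_m(i',j')\,\mathbf 1\big\{\{i,j\}\ne\{i',j'\}\big\},$$
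and put $\xi=(\Lambda^3/(Md^2))^{1/4}$. Consider the semidefinite program in $w\in[0,1]^M$ and a symmetric matrix $\Gamma$:
$$\max\sum_mw_m\quad\text{subject to}\quad H:=\frac1M\sum_mw_mK_m\le\Gamma\ \text{ entrywise},\qquad\|\Gamma-J\|_2\le\xi n^2.\tag{2.2}$$
It is bounded, and strictly feasible at $w_m=\rho^2/2$, $\Gamma=J$. Hence we can compute a feasible point within $1$ of the optimum in polynomial time.

Apply Proposition 2 to $H$. Rearrange $H_{\mathcal Q}$ as an $n\times n^3$ matrix $R$ with row index $i$. Apply Proposition 2 again to $G=n^{-3}RR^T$, and output the resulting node partition $\mathcal P$. Here $h\to\infty$ so slowly that $2^h\xi\to0$, $16^h\omega\to0$ and $k^{4^h}\le n$.

### 2.3 Merging cells

Either method may return more than $k$ cells. Among the at most $n$ labelings $g:[n]\to[k]$ that are constant on the cells of $\mathcal P$, choose one minimizing
$$\operatorname*{median}_{m\le M}\ \big|(T_m)_{\mathcal P}-(T_m)_g\big|_1.\tag{2.3}$$

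### 2.4 Spectral refinement

Let $\hat Z$ be the $n\times k$ membership matrix of a preliminary estimate. Put $\Phi_m=n^{-3/2}T_m\hat Z$ and $\sigma^2=kC_0\omega^2\Lambda^3$, with $C_0$ the absolute constant of Theorem 1. Start with all $w_m=1$. Let $(\lambda_j,e_j)$ be the eigenpairs, in decreasing order, of $\Sigma=M^{-1}\sum_mw_m\Phi_m\Phi_m^T$.

While $\lambda_{4k}>4\sigma^2$, set
$$\Omega=\sum_{j\le4k}\lambda_j^{-1}e_je_j^T,\qquad \tau_m=\operatorname{tr}(\Phi_m^T\Omega\Phi_m),\qquad w_m\leftarrow w_m\Big(1-\frac{\tau_m}{\max_{l:w_l>0}\tau_l}\Big),$$
and recompute $\Sigma$. On termination put $V=(e_1,\dots,e_{4k})$ and $P=VV^T$.

Each $4k\times k$ matrix $\Theta$ with entries in $n^{-1}\mathbb Z\cap[-1,1]$ gives a candidate $g(i)=\arg\max_r(V\Theta)_{ir}$. Output a candidate minimizing the median over $m$ of $\|(I-\Pi_g)P\Phi_m\|_F$.

## 3 Models and mis-clustering

Fix $k\ge2$ and a probability vector $\pi$ with positive entries. Fix a compact set $\mathfrak B$ of symmetric nonsingular $k\times k$ matrices with entries in $(0,1]$. The labels $z_1,\dots,z_n$ are independent with law $\pi$. Write $Z$ for their membership matrix and $\mathcal C_r=\{i:z_i=r\}$.

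Let $B_1,\dots,B_M\in\mathfrak B$ be arbitrary and unknown, and put $W_m=ZB_mZ^T$. Given $z$, the uncorrupted layers $\tilde A_m$ have independent edges with
$$\Pr\big(\tilde A_m(i,j)=1\big)=\rho\,W_m(i,j),\qquad i<j.$$
A possibly randomized adversary sees the labels and all layers, and replaces at most $\varepsilon M$ layers by arbitrary simple graphs. The unknown set of untouched layers is $\mathcal G$. Throughout, $n\to\infty$ and $M\to\infty$.

The mis-clustering rate $\operatorname{err}(g)$ is the fraction of nodes at which $g$ and $z$ differ, minimized over permutations of $[k]$. An estimator *tolerates* $\varepsilon$ if its mis-clustering rate tends to zero in probability, uniformly over the $B_m$ and the adversary.

Our algorithms do not know $\pi$, $\mathfrak B$ or $\varepsilon$. Our lower bounds allow these to be known. Constants $c,C>0$ may depend on them and on $k$.

### 3.1 Concealment in the noiseless case

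A *concealment* is a triple $(\mathcal S,Q,\nu)$ with the following properties:

- $\mathcal S$ is a partition of $[k]$ into fewer than $k$ classes.
- $Q$ is a symmetric $k\times k$ matrix, constant on each product of two classes.
- $\nu$ is a probability measure on $\mathfrak B$ such that
$$\sum_{s\in S}\pi_s(B_{rs}-Q_{rs})=0\qquad\text{for all }r\in[k],\ S\in\mathcal S,\ B\in\operatorname{supp}\nu.\tag{3.1}$$

By (3.1), expected degrees into the classes cannot distinguish two communities of one class, or two layers drawn from $\nu$.

Let $\bar B$ be the mean of $\nu$. To turn the mean connectivity matrix into $Q$ as well, the adversary must supply the matrix $Q-(1-\varepsilon)\bar B$, which has to be nonnegative. This motivates
$$\boxed{\ \varepsilon^*=\inf_{(\mathcal S,Q,\nu)}\ \max_{r,s}\Big(1-\frac{Q_{rs}}{\bar B_{rs}}\Big),\ }\tag{3.2}$$
with $\inf\emptyset=\infty$. We call the maximum in (3.2) the *cost* of the concealment.

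An adversary could also reveal partial information, producing cells with arbitrary community proportions $x$. The next lemma shows that this is never cheaper.

**Lemma 1.** *Let $\mu$ be a probability measure on the probability simplex of $\mathbb R^k$ with mean $\pi$. Let $\nu$ be a probability measure on $\mathfrak B$ with mean $\bar B$, and let $\varepsilon<\varepsilon^*$. Suppose that for all $x,y\in\operatorname{supp}\mu$ and $B\in\operatorname{supp}\nu$,*
$$(By)_r=x^T\bar By\ \text{ if }x_r>0,\qquad\quad(1-\varepsilon)\bar B_{rs}\le x^T\bar By\ \text{ if }x_ry_s>0.\tag{3.3}$$
*Then $\mu$ is supported on the vertices of the simplex.*

### 3.2 Impurity and mis-clustering

The *composition* of a cell $X$ is the vector $(|X\cap\mathcal C_r|/|X|)_{r\le k}$. Let $\mu_{\mathcal P}$ be the law of the composition of the cell containing a uniformly random node. The *impurity* of $\mathcal P$ is
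$$\iota(\mathcal P)=\int(1-\max_rx_r)\,d\mu_{\mathcal P}(x).$$

**Lemma 2.** *Suppose $|\mathcal C_r|\ge\pi_rn/2$ for all $r$, and put $U=Z/\sqrt n$.*

*(i) We have $|W_m-(W_m)_{\mathcal P}|_1\le4\iota(\mathcal P)$. Every $H$ constant on the blocks of $\mathcal P$ satisfies $|W_m-H|_1\ge c\,\iota(\mathcal P)$.*

*(ii) $\iota(\mathcal P)\le\|(I-\Pi_{\mathcal P})U\|_F^2\le2\iota(\mathcal P)$.*

*(iii) A labeling $g:[n]\to[k]$ with $\iota(g)<\min_r\pi_r/2$ has $\operatorname{err}(g)=\iota(g)$.*

## 4 Consistency results

We first state the concentration bounds on which all upper bounds rest. A tilde denotes a quantity computed from the uncorrupted, untrimmed layers.

**Theorem 1.** *Suppose $\omega\to0$. Conditionally on $z$, the following hold with probability tending to one, uniformly in $z$ and the $B_m$.*

*(i) $|(\tilde T-W)(X,Y,L)|\le C\omega$ for all $X,Y,L$.*

*(ii) If $\omega^2\Lambda\le1$, then for an absolute constant $C_0$ and all $v\in\{0,1\}^n$,*
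$$\Big\|\frac1{n^3M}\sum_m(\tilde T_m-W_m)vv^T(\tilde T_m-W_m)\Big\|_2\le C_0\omega^2\Lambda^3.$$

*(iii) If $d\le1$ and $\xi\to0$, then $\big\|M^{-1}\sum_m(\tilde K_m-E\tilde K_m)\big\|_2\le\xi n^2$.*

### 4.1 The statistical breakdown point

**Theorem 2.** *For $0<\varepsilon<1/2$, some estimator tolerates $\varepsilon$ if and only if $Md\to\infty$ and $nd\to\infty$. No estimator tolerates any $\varepsilon>1/2$.*

### 4.2 Consistency result for regular partitions

The next theorem is our main algorithmic result. Its density conditions are exactly those of Theorem 2.

**Theorem 3.** *Suppose $Md\to\infty$ and $nd\to\infty$. The polynomial-time estimator of Sections 2.1 and 2.3 tolerates every $\varepsilon<\min(1/2,\varepsilon^*)$.*

Summing (3.1) over $S$ shows that $B\pi$ is constant on the classes of a concealment. So if the communities have distinct expected degrees under every $B\in\mathfrak B$, then $\varepsilon^*=\infty$ and there is no computational gap. The standard symmetric model behaves differently.

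**The four parameter MLSBM.** Let $\pi$ be uniform. Let every $B\in\mathfrak B$ have a common diagonal entry $a$ and a common off-diagonal entry $b$, which may vary over $\mathfrak B$.

**Lemma 3.** *In the four parameter MLSBM,*
$$\varepsilon^*=\min_{\mathfrak B}\frac{a-b}{2a}\quad\text{if always }a>b,\qquad\qquad\varepsilon^*=\min_{\mathfrak B}\frac{b-a}{kb}\quad\text{if always }a<b.$$
*If $\mathfrak B$ contains a homophilic and a heterophilic matrix with equal row sums, then $\varepsilon^*=0$.*

In all three cases $\varepsilon^*<1/2$. The homophilic value does not depend on $k$, while the heterophilic value decays like $1/k$. The last case contains the mixture of layers studied in [4].

### 4.3 Consistency result for the Kronecker relaxation

**Theorem 4.** *Suppose $nd\to\infty$ and $M\min(d,1)^2/\Lambda^3\to\infty$. The polynomial-time estimator of Sections 2.2 and 2.3 tolerates every $\varepsilon<1/2$, whatever the value of $\varepsilon^*$.*

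For $d\le1$, the condition on $Md^2$ agrees up to logarithms with the one that [3] requires without any corruption.

### 4.4 The mis-clustering rate

**Theorem 5.** *Let $0<\varepsilon<1/2$.*

*(i) Suppose $\omega^2\Lambda^3\to0$. Apply Section 2.4 to any estimator that tolerates $\varepsilon$. With probability tending to one, uniformly over the $B_m$ and the adversary, the output satisfies*
$$\operatorname{err}\le C\Big(\frac1{Md}+\frac1{nd}\Big)\log^3(nM).$$

*(ii) Suppose $d\le\varepsilon/2$. For large $n$ and every estimator, some adversary forces $\operatorname{err}\ge c\min\{1,1/(nd)\}$ with probability at least $c$.*

When $M\gtrsim n$ the bounds match up to the logarithmic factor. Under contamination, the error then depends on the number of edges in one layer, and adding layers cannot remove it.

## 5 Computational lower bounds

Let $\varepsilon^*<\varepsilon<1/2$. Choose a concealment $(\mathcal S,Q,\nu)$ and a number $\varepsilon_1$ strictly between its cost and $\varepsilon$. Put
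$$B^*=\frac{Q-(1-\varepsilon_1)\bar B}{\varepsilon_1},\qquad\nu_1=(1-\varepsilon_1)\nu+\varepsilon_1\delta_{B^*}.$$
If $\bar B=Q$, take $\nu_1=\nu$ instead. The entries of $B^*$ lie in $(0,1/\varepsilon_1]$. The measure $\nu_1$ has mean $Q$, and every matrix in its support satisfies (3.1).

Define two laws for a network with $M+1$ layers. Under $\mathbf P$, the connectivity matrices are drawn independently from $\nu_1$. Under $\mathbf Q$, they all equal $Q$. In both cases the observer is also told the coarse labels $\bar z_i$, where $\bar z_i$ is the class of $\mathcal S$ containing $z_i$.

**Theorem 6.** *Suppose $nd\to\infty$ and $DMd^2\to0$ for integers $D=D_n\ge1$.*

*(i) Let $f$ be a polynomial of degree at most $D$ in the edge indicators, with coefficients depending arbitrarily on $\bar z$. Then for large $n$,*
$$|E_{\mathbf P}f-E_{\mathbf Q}f|\le C\sqrt{DMd^2}\,\sqrt{\operatorname{Var}_{\mathbf Q}f}.$$

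*(ii) A polynomial-time estimator that tolerates $\varepsilon$ gives a polynomial-time test between $\mathbf P$ and $\mathbf Q$ whose error probabilities tend to zero.*

The low-degree hypothesis [23], for this pair of laws, says that if all polynomials of degree $(\log n)^2$ fail in the sense of (i), then no test as in (ii) exists. Under it, Theorems 3 and 6 show that **the polynomial-time breakdown point equals $\min(1/2,\varepsilon^*)$** whenever $\omega\to0$ and $Md^2(\log n)^2\to0$.

The gap also follows from a conventional hardness assumption. A *3-sparse LPN instance* over a fixed finite field has a uniform secret vector of length $N$ and independent linear equations. Each equation has three distinct uniformly chosen variables and uniform nonzero coefficients. Its right side is replaced by a uniform field element with a fixed probability $\zeta\in(0,1)$. The *sparse LPN assumption* (see [24, 25]) says that, for each $\delta>0$, no polynomial-time test with vanishing errors distinguishes $N^{3/2-\delta}$ such equations from equations with uniform right sides.

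**Theorem 7.** *Consider two equally likely communities with $a=(1+\theta)/2$ and $b=(1-\theta)/2$, where $0<\theta<1$, so that $\varepsilon^*=\theta/(1+\theta)$. Let $M=n$ and $d=n^{-\alpha}$ with $1/2<\alpha<1$. Let $j\ge1$ be an integer with $2^{-j}>\varepsilon^*$. Under the sparse LPN assumption over $\mathbb F_{2^j}$, no polynomial-time estimator tolerates any $\varepsilon>2^{-j}$.*

Under these assumptions the polynomial-time breakdown point lies in $[\varepsilon^*,2\varepsilon^*]$, and it is at most $1/4$ when $\theta<1/3$. The bounds of Theorems 3 and 7 meet as $\theta\uparrow1/(2^j-1)$.

## 6 Conclusions and discussions

The community structure of a majority of the layers can be recovered as soon as the expected numbers of edges per node and per layer diverge. Efficient recovery is governed by a second quantity, the cost of the cheapest concealment. Below that cost, matrix computations suffice. Above it, the evidence is that the density must rise from order $1/M$ to nearly order $1/\sqrt M$.

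Several limitations remain. The computational lower bounds are conditional, and a polylogarithmic window around $Md^2=1$ is not resolved. The function $q(\eta)$ grows like a tower, so Theorem 3 locates the boundary of polynomial time without supplying a practical procedure. Finally, $k$ is fixed and the uncorrupted connectivity matrices have full rank.

## Appendix: Proofs

For the upper bounds we work on the event of Theorem 1, intersected with $\max_r\big||\mathcal C_r|/n-\pi_r\big|\le n^{-1/4}$. This event does not involve the adversary, and the arguments on it are deterministic. That gives the required uniformity.

Apply Theorem 1(i) with $X=Y=[n]$ to the set of layers with $|\tilde T_m|_1>2$. It shows that there are at most $C\omega M$ of them. We delete these from $\mathcal G$. All upper restrictions on $\varepsilon$ are strict, so after increasing $\varepsilon$ slightly we still have $|\mathcal G|\ge(1-\varepsilon)M$.

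### Proof of Proposition 1

Define the energy as $\sum\operatorname{vol}(X,Y,L)/(1+t)$, summed over boxes. It lies in $[0,1]$.

Fix a box of density $t$. After a refinement, let $s$ be the density of the new box containing a uniform point of the old one. Then $Es=t$, and by Cauchy–Schwarz
$$E\frac1{1+s}-\frac1{1+t}=\frac1{(1+t)^2}\,E\frac{(s-t)^2}{1+s}\ge\frac{(E|s-t|)^2}{(1+t)^3}.$$
For a marked box, $E|s-t|\ge c_0\eta$ and $t\le4/\eta$. Each refinement therefore raises the energy by at least $c\eta^6$, so there are at most $C\eta^{-6}$ rounds.

A round takes a bound $q$ on the numbers of cells to at most $q4^{q^3}$. This defines $q(\eta)$. There are also at most $n+M$ rounds and at most $n^2M$ boxes, so the running time is polynomial.

The overall density is at most $2$, so boxes with $t>4/\eta$ have total volume at most $\eta/2$. Every other unmarked box is $\eta$-regular by the Alon–Naor guarantee. ∎

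### Proof of Proposition 2

Let $\mathcal Q_0$ be trivial. Obtain $\mathcal Q_{l+1}$ by refining $\mathcal Q_l$ with the two sets that the Alon–Naor algorithm returns for $H-H_{\mathcal Q_l}$. These sets are unions of new cells, so
$$\tfrac{c_0}4\,|H-H_{\mathcal Q_l}|_\square\le|H_{\mathcal Q_{l+1}}-H_{\mathcal Q_l}|_2.$$
The increments on the right are orthogonal. Their squared norms, for $l<h$, sum to at most $|H_{\mathcal Q_h}|_2^2$. Return the $\mathcal Q_l$ with the smallest increment. ∎

### Proof of Lemma 1

Fix $B\in\operatorname{supp}\nu$. Call $r$ and $r'$ equivalent if $(By)_r=(By)_{r'}$ for all $y\in\operatorname{supp}\mu$, and let $\mathcal S$ be the set of classes. By (3.3), every $x\in\operatorname{supp}\mu$ is supported in one class. Every class supports some such $x$, because the mean $\pi$ is positive.

The matrix $B$ maps the span of $\operatorname{supp}\mu$ injectively into the space of vectors constant on classes. That span therefore has dimension at most $|\mathcal S|$. The classes are disjoint, and two distinct probability vectors are linearly independent. Hence each class $S$ supports exactly one point of $\operatorname{supp}\mu$. Since the mean is $\pi$, this point is $\pi^S$, the law $\pi$ conditioned on $S$.

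Put $Q_{rs}=(\pi^S)^T\bar B\pi^{S'}$ for $r\in S$ and $s\in S'$. The first part of (3.3) now gives (3.1) for every matrix in $\operatorname{supp}\nu$. The second gives $1-Q_{rs}/\bar B_{rs}\le\varepsilon$ for all $r,s$. If $|\mathcal S|<k$, we have a concealment of cost less than $\varepsilon^*$, which is impossible. So all classes are singletons. ∎

### Proof of Lemma 2

Direct calculation gives $\|(I-\Pi_{\mathcal P})U\|_F^2=\int(1-\|x\|^2)\,d\mu_{\mathcal P}$. Part (ii) follows from $(\max_rx_r)^2\le\|x\|^2\le\max_rx_r$.

For (i), give each node the most frequent label in its cell. This changes $W_m$ by at most $2\iota(\mathcal P)$ in $|\cdot|_1$ and makes it block constant. Block averaging is a contraction, so the upper bound follows.

For the lower bound, choose a uniform node $i$ and a uniform node $i'$ in its cell. Their labels differ with probability $\int(1-\|x\|^2)\,d\mu_{\mathcal P}\ge\iota(\mathcal P)$. In that case their rows in $W_m$ are at $\ell_1$ distance at least $cn$, by nonsingularity and compactness. Their rows in $H$ coincide, so the expected distance is at most $2n|W_m-H|_1$.

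For (iii), each label must be the most frequent label of some cell, since otherwise its whole community counts toward $\iota(g)$. Cells and labels are thus matched bijectively, giving $\operatorname{err}(g)\le\iota(g)$. The reverse inequality always holds. ∎

### Proof of Theorem 1

(i) For fixed $X,Y,L$, the relevant edge count is a sum of independent variables bounded by $2$, with total variance at most $2\rho n^2M$. Note that $\omega^2=(n+M)/(\rho n^2M)$. By Bernstein's inequality, a deviation of $C\omega\rho n^2M$ has probability at most $2e^{-cC^2(n+M)}$ for large $n$. Take a union bound over the $2^{2n+M}$ triples. The diagonals of the $W_m$ contribute at most $1/n\le\omega$.

(ii) Put $\kappa=d(n+M)$, so that $\kappa\ge\omega^{-2}\ge\Lambda$. Let $F_v$ be the $n\times M$ matrix with columns $(\tilde A_m-\rho W_m)v$. We claim that, simultaneously for all $v$ and all nonempty $X,L$ of sizes $p,l$,
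$$|1_X^TF_v1_L|\le C\sqrt{pl\kappa\Lambda}.\tag{A.1}$$

Suppose first that $dpl\ge n+M$. The variance is at most $2dpl$. Bernstein's inequality at level $C\sqrt{dpl(n+M)}=C\sqrt{pl\kappa}$ permits a union bound over all $X,L,v$. The diagonal contributes at most $\rho pl\le\sqrt{pl\kappa}$.

Suppose instead that $dpl<n+M$. The part involving $W$ is at most $dpl\le\sqrt{pl\kappa}$. The part involving $\tilde A$ is at most the total degree $e(X,L)$ of the nodes $X$ in the layers $L$, which does not depend on $v$. Bernstein's inequality and a union bound over at most $n^pM^l$ pairs of each size give
$$e(X,L)\le C\big(dpl+(p+l)\Lambda\big).$$
The total degree of each node and the edge count of each layer are at most $C\kappa$ with probability tending to one. Hence also $e(X,L)\le C\min(p,l)\kappa$. Since
$$\min\{(p+l)\Lambda,\ \min(p,l)\kappa\}\le\sqrt{2pl\kappa\Lambda},$$
the claim (A.1) follows.

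A nonnegative unit vector $x\in\mathbb R^N$, sorted decreasingly and with $x_{N+1}=0$, equals $\sum_p(x_p-x_{p+1})1_{[p]}$. Moreover
$$\sum_p(x_p-x_{p+1})\sqrt p=\sum_px_p(\sqrt p-\sqrt{p-1})\le\sqrt{1+\log N}.$$
Apply this to the positive and negative parts of both test vectors. Then (A.1) gives $\|F_v\|_2^2\le C\kappa\Lambda^3$. Dividing by $\rho^2n^3M$ proves (ii).

(iii) We use the following inequality [26]. For independent centered symmetric $N\times N$ random matrices $X_m$,
$$E\Big\|\sum_mX_m\Big\|_2\le C\Big(\log(2N)\Big\|\sum_mEX_m^2\Big\|_2\Big)^{1/2}+C\log(2N)\big(E\max_m\|X_m\|_2^2\big)^{1/2}.$$
Let $S_m=\rho^2\tilde K_m$, and let $\Delta_m$ be the maximum degree of $\tilde A_m$. The matrix $S_m$ is symmetric and nonnegative, with row sums at most $\Delta_m^2$. Since $d\le1$, binomial tail bounds give $E\max_m(\Delta_m+2)^4\le C\Lambda^4$.

An entry of $S_m$ is nonzero only if two distinct edges are present. This has probability at most $\rho^2$, and forcing those edges to be present increases $\Delta_m$ by at most $2$. Each row sum of $ES_m^2$ is therefore at most $n^2\rho^2E(\Delta_m+2)^2\le Cd^2\Lambda^2$. Consequently
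$$E\Big\|\sum_m(S_m-ES_m)\Big\|_2\le C\big(\sqrt{Md^2\Lambda^3}+\Lambda^3\big)\le C\xi^2Md^2.$$
Divide by $M\rho^2$ and apply Markov's inequality. ∎

### Two lemmas on median selection

**Lemma 4.** *Let $\varepsilon<1/2$. Suppose that, for nonnegative $f$ and $e_m$, losses $\ell_m$ on a finite set of candidates satisfy*
$$cf(g)-e_m\le\ell_m(g)\le Cf(g)+e_m\qquad\text{for all }g\text{ and all }m\in\mathcal G.$$
*Put $\bar e=M^{-1}\sum_{m\in\mathcal G}e_m$. Any minimizer $\hat g$ of the median loss has $f(\hat g)\le C'(\min_gf(g)+\bar e)$.*

*Proof.* By Markov's inequality, more than $M/2$ layers lie in $\mathcal G$ and have $e_m\le e':=2\bar e/(1/2-\varepsilon)$. The median loss of every $g$ therefore lies between $cf(g)-e'$ and $Cf(g)+e'$. Compare $\hat g$ with a minimizer of $f$. ∎

**Lemma 5.** *Let $\varepsilon<1/2$. If $\iota(\mathcal P)\to0$ and $|\mathcal P|^2\omega\to0$, the minimizer of (2.3) has mis-clustering rate tending to zero.*

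*Proof.* Each candidate $g$ is coarser than $\mathcal P$, and block averaging is a contraction. So for $m\in\mathcal G$, the loss in (2.3) differs from $|W_m-(W_m)_g|_1$ by at most
$$e_m=2|(T_m-W_m)_{\mathcal P}|_1+4\iota(\mathcal P).$$
For each pair of cells, split $\mathcal G$ according to the sign of the block sum of $T_m-W_m$, and apply Theorem 1(i). This gives $\bar e\le C|\mathcal P|^2\omega+4\iota(\mathcal P)\to0$.

By Lemma 2(i), Lemma 4 applies with $f=\iota$. The candidate giving each cell its most frequent label has impurity at most $\iota(\mathcal P)$. Lemma 2(iii) finishes the proof. ∎

### Proof of Theorem 2

*Sufficiency.* Run Section 2.1 with exhaustive search over all $(X',Y',L')$. The proof of Proposition 1 is unchanged except for the running time, and (2.1) now holds without restriction in every regular box.

In a regular box take $X'=X\cap\mathcal C_r$ and $Y'=Y\cap\mathcal C_s$. Split $L\cap\mathcal G$ according to the sign of $(B_m)_{rs}-t$. With Theorem 1(i), this gives
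$$\sum_{m\in L\cap\mathcal G}\operatorname{vol}(X',Y',\{m\})\,|(B_m)_{rs}-t|\le2\eta\operatorname{vol}(X,Y,L)+C\omega.$$
Let $H_m$ equal the box density on regular boxes and zero elsewhere. Summing over $r,s$ and the boxes yields
$$\frac1M\sum_{m\in\mathcal G}|W_m-H_m|_1\le C\big(\eta+q(\eta)^3\omega\big)\to0.$$
Lemma 2(i) gives $\iota(\mathcal P)\to0$, and Lemma 5 applies.

*Necessity of $Md\to\infty$.* Suppose $Md$ is bounded along a subsequence, and corrupt nothing. Then $(1-\rho)^{nM}\ge c_1>0$. Let $I$ be the set of nodes isolated in every layer. Since $E|I|\ge c_1n$, we have $|I|\ge c_1n/2$ with probability at least $c_1/2$.

Given the data and all other labels, a node of $I$ takes each label with probability at least $c_2=c_1\min_r\pi_r$. Given the data, the number of errors of any fixed labeling thus stochastically dominates $\operatorname{Bin}(|I|,c_2)$. A union bound over the $k!$ permutations excludes consistency.

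*Necessity of $nd\to\infty$.* This follows from Theorem 5(ii), whose proof does not use the present theorem.

*The case $\varepsilon>1/2$.* Draw independent labelings $z,z'$. Generate $\lfloor M/2\rfloor$ layers from $z$ and the rest from $z'$. For large $M$ the result is an admissible corruption of either model. The two labelings are at mis-clustering distance at least $c$ with probability tending to one, so no estimator is consistent for both. ∎

### Proof of Theorem 3

By Lemma 5 it suffices to show that $\iota(\mathcal P)\to0$. Fix $\varepsilon'$ with $\varepsilon<\varepsilon'<\min(1/2,\varepsilon^*)$. Call $L\in\mathcal L$ *good* if $\gamma_L:=|L\cap\mathcal G|/|L|\ge1-\varepsilon'$. By Markov's inequality, the good cells contain at least $(1-\varepsilon/\varepsilon')M$ layers. For good $L$, let $\nu_L$ be the empirical law of $(B_m)_{m\in L\cap\mathcal G}$.

For probability vectors $x,y$ and a law $\nu$ on $\mathfrak B$ with mean $\bar B$, define
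$$\psi(x,y,\nu)=\int\sum_rx_r\big|(By)_r-x^T\bar By\big|\,d\nu(B)+\sum_{r,s}x_ry_s\big((1-\varepsilon')\bar B_{rs}-x^T\bar By\big)_+.$$
This function takes values in $[0,2]$. It is jointly continuous, with the weak topology on $\nu$.

*Step 1: one regular box.* Let $(X,Y,L)$ be regular with $L$ good. Let $t$ be its density and $x,y$ the compositions of $X,Y$. Let $\bar B$ be the mean of $\nu_L$, and put $e=\eta+C\omega/\operatorname{vol}(X,Y,L)$.

Apply (2.1) and Theorem 1(i) to $(X\cap\mathcal C_r,\,Y,\,L')$ with $L'\subseteq L\cap\mathcal G$. This gives
$$\Big|\frac1{|L|}\sum_{m\in L'}x_r\big((B_my)_r-t\big)\Big|\le e.$$
Split $L\cap\mathcal G$ by sign, sum over $r$, and use $\gamma_L\ge1/2$. We obtain
$$\int\sum_rx_r|(By)_r-t|\,d\nu_L(B)\le4ke,\qquad\text{and hence}\qquad|x^T\bar By-t|\le4ke.\tag{A.2}$$
Thus the density of the box, corrupted layers included, is close to that of its uncorrupted layers.

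Next apply (2.1) to $(X\cap\mathcal C_r,\,Y\cap\mathcal C_s,\,L)$. The corrupted layers contribute a nonnegative amount, so we may drop them. Theorem 1(i) then gives
$$x_ry_s(\gamma_L\bar B_{rs}-t)\le e.\tag{A.3}$$
Since $\gamma_L\ge1-\varepsilon'$, (A.2) and (A.3) imply $\psi(x,y,\nu_L)\le Ce$.

*Step 2: averaging.* Multiply by the volume and sum over the boxes with $L$ good. The irregular boxes contribute at most $2\eta$. Therefore
$$\sum_{L\text{ good}}\frac{|L|}M\iint\psi(x,y,\nu_L)\,d\mu_{\mathcal P}(x)\,d\mu_{\mathcal P}(y)\le C\big(\eta+q(\eta)^3\omega\big)\to0.$$
The weights $|L|/M$ sum to at least $1-\varepsilon/\varepsilon'>0$. So for each $n$ we can choose a good $L$ in such a way that the double integral tends to zero.

*Step 3: passage to the limit.* By compactness, every subsequence has a further subsequence along which $\mu_{\mathcal P}\to\mu$ and $\nu_L\to\nu$ weakly. The mean of $\mu$ is $\pi$, and $\iint\psi(x,y,\nu)\,d\mu\,d\mu=0$. By continuity, (3.3) holds on the supports, with $\varepsilon'$ in place of $\varepsilon$.

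Lemma 1 shows that $\mu$ is supported on the vertices of the simplex. Hence $\iota(\mathcal P)\to0$ along the further subsequence, and therefore along the whole sequence. ∎

### Proof of Lemma 3

In any concealment, $\bar B$ has diagonal $\bar a$ and off-diagonal $\bar b$. By (3.1), $Q$ equals $\bar b$ between classes and $\bar b+(\bar a-\bar b)/j$ within a class of size $j$.

A class of size $j\ge2$ thus has cost $(1-1/j)(1-\bar b/\bar a)$ in the homophilic case. In the heterophilic case it has cost $(1-\bar a/\bar b)/j$. The ratio $\bar a/\bar b$ lies between the extreme values of $a/b$ on $\mathfrak B$. This gives the lower bounds on $\varepsilon^*$.

Every partition satisfies (3.1) when $\nu$ is a point mass and $Q$ is as above. The bounds are attained at an extremal matrix, by merging two communities in the first case and all $k$ in the second.

For the last claim, use a single class and mix the two matrices so that $\bar a=\bar b$. ∎

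### Proof of Theorem 4

After thinning, the uncorrupted layers follow the model with $d\le1$, and $\omega,\xi\to0$.

Put $\tilde H=M^{-1}\sum_m\tilde K_m$. All entries of $E\tilde H$ are at most $1$. By Theorem 1(iii), the pair $w=1_{\mathcal G}$, $\Gamma=\tilde H+J-E\tilde H$ is feasible in (2.2). The computed weights therefore satisfy
$$\sum_{m\in\mathcal G}w_m\ge(1-2\varepsilon)M-1.\tag{A.4}$$

Now let $H,\Gamma$ belong to the computed solution. If $|\mathcal R|\le4^h$, then $0\le H_{\mathcal R}\le\Gamma_{\mathcal R}$ entrywise. The matrix $(\Gamma-J)_{\mathcal R}$ has rank at most $4^h$ and spectral norm at most $\xi n^2$. Hence $|H_{\mathcal R}|_2\le1+2^h\xi\le2$. Also $|G|_2\le n^{-4}\|R\|_F^2=|H_{\mathcal Q}|_2^2\le4$. Proposition 2 gives
$$|H-H_{\mathcal Q}|_\square+|G-G_{\mathcal P}|_\square\le Ch^{-1/2}.$$

Fix $r,s$, and put $u=(I-\Pi_{\mathcal P})1_{\mathcal C_r}$ and $v=1_{\mathcal C_s}$. Since $u\in[-1,1]^n$ and $u^TG_{\mathcal P}u=0$, we have $u^TGu\le Cn^2h^{-1/2}$. Thus
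$$\big|(u\otimes u)^TH_{\mathcal Q}(v\otimes v)\big|\le n^{3/2}\|R^Tu\|=n^3(u^TGu)^{1/2}\le Cn^4h^{-1/4}.$$
The entries of $T_m\otimes T_m$ omitted from $K_m$ sum to at most $4n^2/\rho$. It follows that
$$\frac1M\sum_{m=1}^Mw_m\big(n^{-2}u^TT_mv\big)^2\le Ch^{-1/4}+\frac4{nd}\to0.$$

Every term is nonnegative, so we may drop the corrupted layers. By Cauchy–Schwarz, $M^{-1}\sum_{m\in\mathcal G}w_m|n^{-2}u^TT_mv|\to0$. The vector $u$ is a difference of two averages of indicator vectors. Splitting the layers by sign, Theorem 1(i) therefore lets us replace $T_m$ by $W_m$ at a cost $O(\omega)$.

Put $\beta=Z^Tu/n$. Then $n^{-2}u^TW_mv=(|\mathcal C_s|/n)(B_m\beta)_s$. The least singular value of $B_m$ is bounded below. Summing over $s$ and using (A.4) gives $\beta\to0$. In particular $\beta_r=\|u\|^2/n\to0$. This holds for every $r$, so $\iota(\mathcal P)\to0$ by Lemma 2(ii). Apply Lemma 5. ∎

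### Proof of Theorem 5

(i) For $m\in\mathcal G$, write $\Phi_m=UD_m+N_m$, where
$$D_m=B_mZ^T\hat Z/n,\qquad N_m=n^{-3/2}(T_m-W_m)\hat Z.$$
The preliminary estimator is consistent. So with probability tending to one, all singular values of all $D_m$ lie in $[c,C]$. Theorem 1(ii) is uniform in $v$, and applying it to the columns of $\hat Z$ gives
$$\Big\|\frac1M\sum_{m\in\mathcal G}N_mN_m^T\Big\|_2\le\sigma^2.\tag{A.5}$$

Let $\boldsymbol\Phi,\mathbf D,\mathbf N$ be the horizontal concatenations over $m\in\mathcal G$ of $\Phi_m,D_m,N_m$, each multiplied by $\sqrt{w_m/M}$. Then $\boldsymbol\Phi=U\mathbf D+\mathbf N$, $\boldsymbol\Phi\boldsymbol\Phi^T\preceq\Sigma$ and $\|\mathbf N\|_2\le\sigma$.

In a filtering round, $M^{-1}\sum_mw_m\tau_m=\operatorname{tr}(\Omega\Sigma)=4k$. The matrix $\Omega^{1/2}\boldsymbol\Phi$ has rank at most $4k$ and norm at most $1$. It lies within spectral distance $\sigma/\sqrt{\lambda_{4k}}\le1/2$ of a matrix of rank at most $k$. Therefore
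$$\frac1M\sum_{m\in\mathcal G}w_m\tau_m=\|\Omega^{1/2}\boldsymbol\Phi\|_F^2\le k+\frac{3k}4<2k.$$
Each round thus removes less weight from $\mathcal G$ than from its complement. Hence $\sum_{m\in\mathcal G}w_m\ge(1-2\varepsilon)M$ throughout, and $\mathbf D\mathbf D^T\succeq cI$. Each round also sets a positive weight to zero, so there are at most $M$ rounds.

On termination $\|(I-P)\boldsymbol\Phi\|_2\le2\sigma$. Hence $\|(I-P)U\mathbf D\|_2\le3\sigma$ and $\|(I-P)U\|_F\le C\sigma$.

Round $V^TU$ to a grid matrix $\Theta$. Since $1/n\le\omega$, we get $\|V\Theta-U\|_F\le C\sigma$. Each mislabeled row contributes at least $1/(2n)$ to the square of this norm. So some candidate has impurity at most $C\sigma^2$.

For $m\in\mathcal G$, the selection loss of any $g$ differs from $\|(I-\Pi_g)UD_m\|_F$ by at most $e_m=\|PN_m\|_F+C\sigma$. By (A.5), $M^{-1}\sum_{m\in\mathcal G}\|PN_m\|_F^2\le4k\sigma^2$, so $\bar e\le C\sigma$. By Lemma 2(ii), Lemma 4 applies with $f=\iota^{1/2}$. The output has impurity at most $C\sigma^2$, and Lemma 2(iii) gives the result.

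(ii) Put $p=\lfloor\min\{\varepsilon/(2d),n/2\}\rfloor\ge1$. Obtain $z'$ from $z$ by resampling the first $p$ labels. With probability bounded away from zero, at least $cp$ labels change. Every nonidentity permutation creates at least $cn$ disagreements among the other nodes, with probability tending to one. So the mis-clustering distance between $z$ and $z'$ is at least $cp/n$ with probability bounded away from zero.

The laws of one layer under $z$ and $z'$ have total variation distance at most $pn\rho\le\varepsilon/2$. Couple them maximally, independently across layers. With probability tending to one, at most $\varepsilon M$ layers differ.

An adversary can sample $z'$ and its network from this coupling, and substitute that network whenever the budget allows. The same observation is then a corrupted sample from $z$ and an uncorrupted sample from $z'$. The triangle inequality gives the claim for one of these two experiments. ∎

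### Proof of Theorem 6

(i) Condition on $\bar z$, which has the same law under $\mathbf P$ and $\mathbf Q$. It determines $p_{ij}=\rho Q_{z_iz_j}$. For a set $\alpha$ of triples $(i,j,m)$ with $i<j$, put
$$\chi_\alpha=\prod_{(i,j,m)\in\alpha}\frac{A_m(i,j)-p_{ij}}{\sqrt{p_{ij}(1-p_{ij})}}.$$
These polynomials form an orthonormal basis under $\mathbf Q$ given $\bar z$. Moreover
$$E_{\mathbf P}[\chi_\alpha\mid\bar z]=E\Big[\prod_{(i,j,m)\in\alpha}\frac{\rho\,(B_m-Q)_{z_iz_j}}{\sqrt{p_{ij}(1-p_{ij})}}\ \Big|\ \bar z\Big],$$
whose square is at most $(C\rho)^{|\alpha|}$.

This expectation vanishes if some layer occurs exactly once in $\alpha$, because $\nu_1$ has mean $Q$. It also vanishes if some node occurs exactly once, by averaging over that node's label and using (3.1). So a nonempty contributing set of size $l$ has $l\ge2$, uses at most $p=\min(l,n)$ nodes, and uses at most $h=\min(\lfloor l/2\rfloor,M+1)$ layers. The number of such sets is at most
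$$\binom np\binom{M+1}h\binom{p^2h}l\le\Big(\frac{en}p\Big)^l\Big(\frac{e(M+1)}h\Big)^{l/2}\Big(\frac{ep^2h}l\Big)^l\le\big(Cn\sqrt{Ml}\big)^l.$$
Consequently, for large $n$,
$$\sum_{1\le|\alpha|\le D}E_{\mathbf P}[\chi_\alpha\mid\bar z]^2\le\sum_{l\ge2}\big(Cd\sqrt{MD}\big)^l\le C'DMd^2.$$
Expand $f$ in the basis and apply Cauchy–Schwarz. Then average over $\bar z$ and use $E\operatorname{Var}_{\mathbf Q}(f\mid\bar z)\le\operatorname{Var}_{\mathbf Q}f$.

(ii) Run the estimator on the first $M$ layers, obtaining cells $\hat{\mathcal C}_r$. Use the last layer to compute
$$\Xi=\max_{r,s}\Big|n^{-2}\sum_{i\in\hat{\mathcal C}_r,\,j\in\hat{\mathcal C}_s}\big(T_{M+1}(i,j)-Q_{z_iz_j}\big)\Big|.$$
This depends on the labels only through $\bar z$. Given the labels, the connectivity matrices and the estimated cells, each normalized sum has variance $O(1/(nd))$. So $\Xi\to0$ in probability under $\mathbf Q$.

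Under $\mathbf P$, at most $\varepsilon M$ layers are drawn from the component $\delta_{B^*}$, with probability tending to one. An adversary can generate those layers, so the estimator is consistent. Therefore
$$\Xi=\max_{r,s}\pi_r\pi_s|(B_{M+1}-Q)_{rs}|+o_{\mathbf P}(1).$$
The support of $\nu_1$ is compact and does not contain $Q$. Indeed $Q$ is singular, so $Q\notin\mathfrak B$, and $B^*\ne Q$ whenever $B^*$ is used. The leading term is thus bounded below by a positive constant, and thresholding $\Xi$ gives the test. ∎

### Proof of Theorem 7

The condition $2^{-j}>\varepsilon^*$ means that $\zeta=1-(2^j-1)\theta$ lies in $(0,1)$. Take an LPN instance over $\mathbb F_{2^j}$ with this noise rate and unknowns $x_1,\dots,x_n,y_1,\dots,y_{n+1}$. Let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and put $s_i=(-1)^{\operatorname{Tr}x_i}$. These signs are independent and uniform, and serve as community labels.

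Use a Poisson number of equations. For each equation of the form
$$x_i+x_{i'}+\lambda y_m=\beta\qquad\text{with }\operatorname{Tr}\beta=1,$$
place the edge $\{i,i'\}$ in layer $m$. Discard all other equations.

The average of $(-1)^{\operatorname{Tr}(\lambda y_m)}$ over $\lambda\ne0$ equals $-1/(2^j-1)$ if $y_m\ne0$, and $1$ otherwise. Choose the mean number of equations so that each edge count has mean $\rho/2$ when the right sides are uniform. This requires $\Theta(n^3\rho)=\Theta(n^{2-\alpha})$ equations, which is within the range of the assumption.

In the planted case, given the secret, the edge counts are independent Poisson variables with means
$$\frac\rho2(1+\theta s_is_{i'})\quad\text{if }y_m\ne0,\qquad\qquad\frac\rho2\big(1-(1-\zeta)s_is_{i'}\big)\quad\text{if }y_m=0.$$
Merge repeated edges. In both the planted and the uniform case, the resulting network is within total variation distance $O(n^3\rho^2)=O(n^{1-2\alpha})=o(1)$ of the Bernoulli network with the stated means.

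Layers with $y_m\ne0$ follow the model of the theorem. The others form a fraction $2^{-j}+o_P(1)$ of all layers, which is less than $\varepsilon$ with probability tending to one. Both connectivity matrices differ from $Q=J/2$, and $nd\to\infty$. The test in the proof of Theorem 6(ii) would therefore turn an estimator tolerating $\varepsilon$ into a polynomial-time LPN distinguisher with vanishing errors. ∎
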